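\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Et}{\mathcal{E}_{\mathrm{tan}}}
\newcommand{\En}{\mathcal{E}_{\mathrm{nor}}}
\newcommand{\sd}{\sigma^\dagger}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Quasi-solution of the inverse conductivity problem\\ in three and higher dimensions:\\ H\"older rates from pointwise bounds}
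\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quasi-solutions (Ivanov regularization) of the inverse conductivity problem in dimension $n\ge3$ when the admissible set is defined by pointwise bounds alone. Suppose that the exact conductivity attains the upper bound on an inclusion with real-analytic boundary and the lower bound in the connected background. We prove that the inclusion is recovered in $L^1$ at a H\"older rate from data on an arbitrarily small part of the boundary, although the problem is exponentially ill-posed and the admissible set is not compact. The quasi-solutions need only be measurable, the body may contain other arbitrary inhomogeneities within the bounds, and the bounds may be chosen by the discrepancy principle. The sign of the contrast is decisive: for a ball that conducts less than its surroundings, the stability is at best logarithmic.
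\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge3$, be a bounded connected domain with smooth boundary, and let $\Gamma\subset\partial\Omega$ be open and non-empty. For a scalar conductivity $\sigma\in L^\infty(\Omega)$ with a positive lower bound, the local Dirichlet-to-Neumann map is defined by
\[
 \langle\Lambda_\sigma u|_{\partial\Omega},v|_{\partial\Omega}\rangle=\int_\Omega\sigma\nabla u\cdot\nabla v,
 \qquad \Div(\sigma\nabla u)=0\ \text{ in }\Omega .
\]
The traces range over the closure in $H^{1/2}(\partial\Omega)$ of the functions supported in $\Gamma$, and we use the corresponding operator norm. We wish to recover $\sd$ from data $\Lambda^\delta$ with $\norm{\Lambda^\delta-\Lambda_{\sd}}\le\delta$. Three kinds of a priori information have been used for this purpose:
\begin{itemize}
\item \emph{Smoothness bounds} on the conductivity \cite{Ale88} or on the boundary of an inclusion \cite{AD05} give logarithmic stability, and this type of modulus cannot be improved \cite{Man01,DR03}.
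\item \emph{Finite-dimensional models} give Lipschitz or H\"older stability between two members of the model; see \cite{AV05,ABFV22} and the recent works \cite{Car26,FS26}.
\item \emph{Pointwise bounds} lead to the method of quasi-solutions \cite{Iva62}, which minimizes $\norm{\Lambda_\sigma-\Lambda^\delta}$ over a set of the form
\[
 M(\alpha,\beta):=\{\sigma\in L^\infty(\Omega):\alpha\le\sigma\le\beta\text{ a.e.}\},\qquad 0<\alpha\le\beta .
\]
\end{itemize}
This work concerns the third kind. Clason and Klassen \cite{CK18} raised the question whether pointwise bounds by themselves regularize parameter identification problems. They proved weak* convergence and Bregman rates for linear operators and left open the identification of a diffusion coefficient in $M(\rho^{-1},\rho)$. Their computations suggested that the method, although weak in general, is good at locating the inclusions on which the bound is attained.

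For the conductivity equation there are several reasons for doubt. The set $M(\alpha,\beta)$ is not compact in $L^1$, and $\sigma\mapsto\Lambda_\sigma$ is not weak* closed, because oscillating coefficients homogenize. According to a recent preprint \cite{OAI26}, this map is not even injective on bounded measurable conductivities for $n=3$.

We prove that pointwise bounds nevertheless yield a power rate. If $\sd=\beta$ on an inclusion with real-analytic boundary and $\sd=\alpha<\beta$ on its connected complement, then there are $C,\theta>0$ such that
\begin{equation}\label{eq:intro}
 \norm{\sigma-\sd}_{L^1(\Omega)}\le C\norm{\Lambda_\sigma-\Lambda_{\sd}}^\theta
 \qquad\text{for all }\sigma\in M(\alpha,\beta).
\end{equation}
If $\sd$ contains further measurable inhomogeneities, the estimate holds away from them (Theorem~\ref{thm:main}). Quasi-solutions with the discrepancy principle therefore converge at the rate $\delta^\theta$ (Theorem~\ref{thm:rate}). On the other hand, \eqref{eq:intro} fails for every $\theta>0$ if $\sd=\alpha$ in a ball and $\sd=\beta$ around it. It also fails for a conductive ball as soon as the upper bound is overestimated (Theorem~\ref{thm:log}).

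We now describe the relation to earlier work. Rates for nonlinear Ivanov regularization were derived in \cite{KK18} under variational source conditions. For a diffusion coefficient with box constraints, subsequential weak* convergence was shown in \cite{HKR18} with an additional penalty on the state. The linear prototype of \eqref{eq:intro} is superresolution in the Markov moment problem \cite{Lew96,Put20}; a similar mechanism appears in bang-bang control \cite{DH12}. There one tests the error with a weight that is accessible from the data and changes sign exactly at the interface. This does not suffice in our problem, because the nonlinear remainder can be larger than the weighted error. We construct a weight for which the remainder has a favorable sign as well, up to lower-order terms. To our knowledge, neither \eqref{eq:intro} nor its dependence on the sign of the contrast was known for $n\ge3$.

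Several of our tools are taken from the literature. These are the monotonicity identities of \cite{KSS97,Ike98}, their combination with localized potentials \cite{HU13}, quantitative Runge approximation \cite{RS19}, Calder\'on's exponentials \cite{Cal80}, and the splitting into tangential fields and normal currents used for laminates \cite[Ch.~9]{Mil02}. The counterexample uses the Riccati equation of layer stripping \cite{Syl92} and a Laplace representation in the spirit of \cite{Sim99}.

Section~\ref{sec:prop} transports the data to a neighborhood of the inclusion. The weight is constructed in Section~\ref{sec:source}. In Section~\ref{sec:reg} we prove stability and convergence rates, and Section~\ref{sec:example} contains the counterexample.

\section{Propagation of the data into the interior}\label{sec:prop}

In Sections~\ref{sec:prop}--\ref{sec:reg} we make the following assumption.

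\begin{assumption}\label{ass}
We have $0<\alpha<\beta$ and $\sd\in M(\alpha,\beta)$. There are a non-empty open set $D\Subset\Omega$ and a compact, possibly empty, set $K\subset\Omega\setminus\overline D$ such that, with $Z:=\overline D\cup K$,
\begin{enumerate}[label=(\roman*)]
\item $S:=\partial D$ is a real-analytic hypersurface, with $D$ locally on one side of it;
\item $\sd=\beta$ in $D$ and $\sd=\alpha$ in $\Omega\setminus Z$;
\item $\Omega\setminus Z$ is connected.
\end{enumerate}
\end{assumption}

The set $D$ may have several components, and no regularity is required of $K$ or of $\sd$ on $K$. For $\sigma\in M(\alpha,\beta)$ we set
\[
 q:=\sigma-\sd,\qquad \eps:=\norm{\Lambda_\sigma-\Lambda_{\sd}} .
\]
The positive constants $c,C,\theta$ may change from line to line but never depend on $\sigma$.

By pushing a small, compactly contained piece of $\Gamma$ outward, we enlarge $\Omega$ to a smooth domain $\Omega'$ for which $\Omega'\setminus Z$ is connected. We fix a closed ball $\omega\subset\Omega'\setminus\overline\Omega$ and extend all conductivities by $\alpha$. Unless indicated otherwise, integrals are taken over $\Omega'$ and the norm of a function is that of $L^2(\Omega')$.

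For $E\in L^2(\Omega')^n$, let $w_E\in H^1_0(\Omega')$ be the unique function for which
\[
 j_E:=\sigma\nabla w_E+qE
\]
is divergence-free. We introduce the symmetric bilinear form
\[
 T(E,F):=\int q(E+\nabla w_E)\cdot F=\int qE\cdot F-\int\sigma\nabla w_E\cdot\nabla w_F .
\]
With $|E|_q^2:=\int|q||E|^2$, the energy estimate gives
\begin{equation}\label{eq:bounds}
 \norm{\nabla w_E}+\norm{j_E}\le C|E|_q,\qquad |T(E,F)|\le C|E|_q|F|_q .
\end{equation}
Since $\int|j_E|^2/\sigma=\int j_E\cdot qE/\sigma=\int qE\cdot\nabla w_E+\int q^2|E|^2/\sigma$, we also have the monotonicity identities
\begin{equation}\label{eq:mono}
 T(E,E)=\int q|E|^2-\int\sigma|\nabla w_E|^2=\int\frac{\sd}{\sigma}\,q|E|^2+\int\frac{|j_E|^2}{\sigma}.
\end{equation}
For $f\in L^2(\Omega')$, let $u_f\in H^1_0(\Omega')$ solve $-\Div(\sd\nabla u_f)=f$. From $\sd\nabla w_E=j_E-q(E+\nabla w_E)$ we get
\begin{equation}\label{eq:dual}
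 \int fw_E=-\int q(E+\nabla w_E)\cdot\nabla u_f=-T(E,\nabla u_f).
\end{equation}
These definitions and formulas apply to any pair of conductivities in $M(\alpha,\beta)$ in place of $(\sigma,\sd)$.

If $f$ is supported in $\omega$, then $u_f$ and $u_f+w_{\nabla u_f}$ solve the homogeneous equations in $\Omega$ for $\sd$ and $\sigma$, respectively. Their traces on $\partial\Omega$ are supported in $\Gamma$. Hence
\begin{equation}\label{eq:data}
 |T(\nabla u_f,\nabla u_f)|=|\langle(\Lambda_\sigma-\Lambda_{\sd})(u_f+w_{\nabla u_f}),u_f\rangle|\le C\eps\norm f^2,
 \qquad f\in L^2(\omega).
\end{equation}

To move the sources we use propagation of smallness in the following form. Let $G\supset\omega$ be a connected, relatively open subset of $\overline{\Omega'}\setminus Z$, and let $A\subset G$ be compact. Then there are $C,\mu>0$ such that every $v\in H_0^1(\Omega')$ that is harmonic in $G\cap\Omega'$ satisfies
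\begin{equation}\label{eq:three}
 \norm v_{L^2(A)}\le C\bigl(\eta\norm v+\eta^{-\mu}\norm v_{L^2(\omega)}\bigr),\qquad 0<\eta<1 .
\end{equation}
This is the three-spheres inequality for operators with Lipschitz coefficients \cite{ARRV09}, iterated along finitely many chains of balls. Near $\partial\Omega'$ it is applied after odd reflection in boundary normal coordinates. As in \cite{RS19}, duality turns \eqref{eq:three} into an approximation result.

\begin{lemma}\label{lem:runge}
Let $G$ and $A$ be as above. For $f\in L^2(A)$ and $0<\eta<1$ there is $f_\eta\in L^2(\omega)$ with
\[
 \norm{\nabla(u_f-u_{f_\eta})}_{L^2(\Omega'\setminus G)}\le C\eta\norm f,\qquad \norm{f_\eta}\le C\eta^{-\mu}\norm f .
\]
\end{lemma}
\begin{proof}
For $\Phi\in L^2(\Omega'\setminus G)^n$, extended by zero, let $v_\Phi\in H^1_0(\Omega')$ solve $\Div(\sd\nabla v_\Phi)=\Div\Phi$. This function is harmonic in $G\cap\Omega'$, so
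\[
 \Bigl|\int\Phi\cdot\nabla u_f\Bigr|=\Bigl|\int fv_\Phi\Bigr|\le C\norm f\bigl(\eta\norm\Phi+\eta^{-\mu}\norm{v_\Phi}_{L^2(\omega)}\bigr).
\]
Apply the Hahn--Banach theorem on the subspace of pairs $(\Phi,v_\Phi|_\omega)$. It yields $\Psi$ and $f_\eta$ with $\norm\Psi\le C\eta\norm f$ and $\norm{f_\eta}\le C\eta^{-\mu}\norm f$ such that, for all $\Phi$,
\[
 \int\Phi\cdot\nabla u_f=\int\Phi\cdot\Psi+\int_\omega f_\eta v_\Phi=\int\Phi\cdot(\Psi+\nabla u_{f_\eta}).\qedhere
\]
\end{proof}

Since $q\ge0$ outside $Z$, we obtain H\"older estimates there.

\begin{lemma}\label{lem:ext}
For every compact $A\subset\overline{\Omega'}\setminus Z$ there are $C,\theta>0$ such that
\[
 \norm q_{L^1(A)}\le C\eps^\theta,\qquad
 |T(\nabla u_f,\nabla u_{f'})|\le C\eps^\theta\norm f\norm{f'}\quad\text{for all }f,f'\in L^2(A).
\]
\end{lemma}
\begin{proof}
We may assume that $\eps$ is small. Fix $x_0\in\overline\Omega\setminus Z$ and write $B_r:=\{x\in\Omega':|x-x_0|<r\}$. For small $r$, the set $\overline{B_{3r}}$ misses $Z\cup\omega$, and $G:=\overline{\Omega'}\setminus(Z\cup\overline{B_r})$ is connected. Moreover, there is a smooth $u\in H_0^1(\Omega')$ supported in $\overline{B_{3r}}$, harmonic in $B_{2r}$, and with $|\nabla u|\ge1$ in $B_r$. To obtain it, cut off a linear function if $x_0\in\Omega'$. If $x_0\in\partial\Omega'$, cut off a multiple of a Green function of $\Omega'$ and use Hopf's lemma.

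Now $u=u_f$, where $f=-\alpha\Delta u$ has compact support in $G$. By Lemma~\ref{lem:runge}, $\norm{\nabla u_{f_\eta}}_{L^2(Z)}\le C\eta$. Local estimates for the harmonic function $u-u_{f_\eta}$ in $B_r$ give $|\nabla u_{f_\eta}|\ge1/2$ in $B_{r/2}$ for small $\eta$. The second identity in \eqref{eq:mono} and \eqref{eq:data} thus imply
\[
 \int_{B_{r/2}}q\le C(\eta^2+\eps\eta^{-2\mu}).
\]
Optimizing in $\eta$ and covering $A\cap\overline\Omega$ by finitely many such neighborhoods proves the first estimate.

For the second, choose a connected, relatively open $G\supset A\cup\omega$ whose closure misses $Z$, and let $\norm f=1$. Local $H^2$ regularity and Sobolev's inequality give $\norm{\nabla u_h}_{L^{2n/(n-2)}(G)}\le C\norm h$ for all $h\in L^2(\Omega')$. Hence
\[
 |\nabla(u_f-u_{f_\eta})|_q\le C\bigl(\eta+\eta^{-\mu}\norm q_{L^{n/2}(G)}^{1/2}\bigr)\le C(\eta+\eta^{-\mu}\eps^\theta).
\]
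We combine this with \eqref{eq:bounds} and \eqref{eq:data}, take $\eta$ to be a small power of $\eps$ (or let $\eta\to0$ if $\eps=0$), and polarize.
\end{proof}

We can now eliminate $K$. Fix an open set $V\supset K$ and a compact neighborhood $K'\subset (V\cap\Omega)\setminus\overline D$ of $K$; both may be empty if $K$ is. Put
\[
 k:=\beta/\alpha>1,\qquad \sigma_0:=\alpha+(\beta-\alpha)\mathbf 1_D,\qquad
 \hat\sigma:=\begin{cases}\alpha&\text{in }K',\\ \sigma&\text{elsewhere,}\end{cases}
\]
and let $\hat T$ be the form associated with the pair $(\hat\sigma,\sigma_0)$.

Let $t$ be the signed distance to $S$, negative in $D$, and let $\nu$ be a smooth vector field on $\overline{\Omega'}$ that equals $\nabla t$ near $S$. Denote by $\calH$ the space of real functions that are harmonic in some neighborhood of $\overline D$. For $u\in\calH$, the Cauchy--Kovalevskaya theorem continues $u|_{\overline D}$ to an outer collar of $S$ as a harmonic function with Cauchy data $(u,k\partial_\nu u)$. After a smooth cutoff we obtain a function $\bar u$ with compact support in $\Omega\setminus K'$ such that $\bar u=u$ in $D$ and $\Div(\sigma_0\nabla\bar u)=0$ near $\overline D$. We fix one such $\bar u$ for each $u$.

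\begin{proposition}\label{prop:local}
For each $u\in\calH$ and each open $U\supset\overline D$ there are $C,\theta>0$ such that
\[
 |\hat T(\nabla\bar u,\nabla\bar u)|+\norm{\hat\sigma-\sigma_0}_{L^1(\Omega'\setminus U)}\le C\eps^\theta .
\]
\end{proposition}
\begin{proof}
The $L^1$ estimate is contained in Lemma~\ref{lem:ext}. Let $E:=\nabla\bar u$. Since $\bar u=u_f$ with $f$ supported away from $Z$, the same lemma gives $|T(E,E)|\le C\eps^\theta$. Together with \eqref{eq:dual}, it also gives $\norm{w_E}_{L^2(A)}\le C\eps^\theta$ on each compact $A$ disjoint from $Z$.

Near $K'$ we have $\Div(\sigma\nabla w_E)=0$. Caccioppoli's inequality with a cutoff equal to one on $K'$ therefore yields $\norm{\nabla w_E}_{L^2(K')}\le C\eps^\theta$. As $(\hat\sigma-\sigma_0)E=qE$, the function $\hat w_E$ for the new pair satisfies
\[
 \Div\bigl(\hat\sigma\nabla(\hat w_E-w_E)\bigr)=\Div\bigl((\sigma-\hat\sigma)\nabla w_E\bigr).
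\]
Thus $|\hat T(E,E)-T(E,E)|\le C\norm{\nabla(\hat w_E-w_E)}\le C\eps^\theta$.
\end{proof}

\section{A source condition for conductive inclusions}\label{sec:source}

By Proposition~\ref{prop:local}, the data control signed sums of the numbers $\hat T(\nabla\bar u,\nabla\bar u)$. We now construct the sum that takes the place of a source condition. Set $\kappa:=\sigma_0^2/(\alpha\beta)$, so that $\kappa=k$ in $D$. For a symmetric matrix field $Q$ we define, near $S$,
\[
 m:=\nu\cdot Q\nu,\qquad b:=Q\nu-m\nu,\qquad L:=\tr Q-m+\kappa m .
\]
We also set $W(Q):=k\tr Q^+-\tr Q^-$, where $Q=Q^+-Q^-$ is the spectral splitting into positive and negative parts.

\begin{proposition}\label{prop:source}
There are finitely many $u_a\in\calH$ and $c_a\in\R$ such that $Q:=\sum_ac_a\nabla\bar u_a\otimes\nabla\bar u_a$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item on $S$, from either side, $b=0$, $m>0$, and $Q$ is negative definite on the tangent spaces;
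\item $L/t\ge c>0$ for small $t\ne0$;
\item $W(Q)<0$ in $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Until the last step we work on $\overline D$. Let $\calV$ be the span of the fields $\nabla u\otimes\nabla u$ with $u\in\calH$. It contains $\sym(\nabla u\otimes\nabla v)$ for all $u,v\in\calH$. Define the linear boundary operator $\calB Q:=(b+L\nu)|_S$, which vanishes precisely when $b=0$ and $L=0$ on $S$.

\emph{Step 1: a smooth model.} Since $n\ge3$,
\[
 \psi_0:=\frac{n-1+k}{1+k}\in(1,n-1).
\]
Choose $h\in C_c^\infty(\R)$ with $h(0)=0$, $h'(0)=1$, $h''(0)>0$, and $h'<1$ on $(-\infty,0)$. For large $\lambda$ there is $\phi\in C_c^\infty(\R^n)$ with $\nabla\phi=\frac{n-2}{n-1}\psi_0\lambda^{-1}h(\lambda t)\nabla t$. Put
\[
 Q_0:=-I+\nabla^2\phi+\frac{\Delta\phi}{n-2}\,I .
\]
Then $Q_0=-I$ outside a thin collar of $S$. In the collar,
\[
 Q_0=-I+\psi\Bigl(\nu\otimes\nu+\frac{I-\nu\otimes\nu}{n-1}\Bigr)+R,\qquad \psi:=\psi_0h'(\lambda t),
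\]
where $\nu$ is an eigenvector of $R$ and $|R|\le C\lambda^{-1}\min\{1,\lambda|t|\}$. Fix $\lambda$ large. Then for $t\le0$ the matrix $Q_0$ is negative definite on $\nu^\perp$, and
\[
 L=(1+k)(\psi-\psi_0)+O(|R|)\le-c\min\{1,\lambda|t|\}.
\]
On $S$ we have $\calB Q_0=0$, $m=\psi_0-1>0$, and $\partial_tL>0$. Moreover, $W(Q_0)=L$ where $m\ge0$, and $Q_0$ is negative definite elsewhere in $D$. So $Q_0$ satisfies (i)--(iii) on $\overline D$.

The same holds for every $Q$ with $\calB Q=0$ that is close enough to $Q_0$ in $C^1(\overline D)$. Only (iii) near $S$ needs comment. There $Q_0$ is invertible, and $W$ is smooth on invertible symmetric matrices. Hence $\partial_tW(Q)>0$ in a fixed inner collar, while $W(Q)=L=0$ on $S$.

\emph{Step 2: $Q_0$ lies in the $C^\infty(\overline D)$ closure of $\calV$.} Linear functions give $I\in\calV$. For $\xi\in\R^n\setminus\{0\}$, take an orthogonal basis $\eta_1,\dots,\eta_{n-1}$ of $\xi^\perp$ with $|\eta_p|=|\xi|/2$. The functions $u_p^\pm=e^{(\mathrm i\xi/2\pm\eta_p)\cdot x}$ are harmonic, and
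\[
 \sum_p\sym(\nabla u_p^+\otimes\nabla u_p^-)
 =-\frac{(n-2)\,\xi\otimes\xi+|\xi|^2I}{4}\,e^{\mathrm i\xi\cdot x}
 =\frac{n-2}4\Bigl(\nabla^2+\frac{I\Delta}{n-2}\Bigr)e^{\mathrm i\xi\cdot x}.
\]
The claim follows by expanding $\phi$ in a Fourier series on a large cube and taking real parts.

\emph{Step 3: restoring the boundary conditions.} Consider the problem
\begin{equation}\label{eq:bvp}
 \Delta v=0\ \text{ in }D,\qquad \calB(\sym\nabla v)=f\ \text{ on }S,\qquad v:D\to\R^n .
\end{equation}
It satisfies the Lopatinskii condition. Indeed, in the half-space $x_n<0$, let $v=(z',z_n)e^{\mathrm i\xi\cdot x'+|\xi|x_n}$ with $\xi\in\R^{n-1}\setminus\{0\}$. The homogeneous boundary conditions read
\[
 |\xi|z'+\mathrm i\xi z_n=0,\qquad \mathrm i\xi\cdot z'+k|\xi|z_n=0 .
\]
They give $(1+k)|\xi|z_n=0$ and hence $v=0$. We use two classical facts about such problems. First, for an integer $s>n/2+1$, the map $v\mapsto\calB(\sym\nabla v)$ is Fredholm from the harmonic fields in $H^{s+1}(D)^n$ to $H^{s-1/2}(S)^n$ \cite[\S20.1]{Hor85}. Second, since $S$ is analytic, solutions with analytic $f$ are analytic up to the boundary \cite[\S6.7]{Mor66}. In that case the components of $v$ belong to $\calH$, and $\sym\nabla v=\sum_p\sym(\nabla x_p\otimes\nabla v_p)\in\calV$.

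Let $\pi$ be the quotient map onto the finite-dimensional cokernel, and let $P_0$ be a linear right inverse of $\pi\calB:\calV\to\pi\calB(\calV)$. By Step 2 there are $Q_i\in\calV$ with $Q_i\to Q_0$ in $H^s$, and so $\calB Q_i\to0$. The fields $Q_i':=Q_i-P_0\pi\calB Q_i\in\calV$ also converge to $Q_0$, and $\pi\calB Q_i'=0$. By the open mapping theorem, \eqref{eq:bvp} with the analytic data $f=\calB Q_i'$ has solutions $v^{(i)}\to0$ in $H^{s+1}$. For large $i$, the field $Q:=Q_i'-\sym\nabla v^{(i)}$ belongs to $\calV$, satisfies $\calB Q=0$, and is as close to $Q_0$ in $C^1(\overline D)$ as Step 1 requires.

\emph{Step 4: the outer side.} Write $Q=\sum c_a\nabla u_a\otimes\nabla u_a$ and extend it using the $\bar u_a$. The tangential gradients $\nabla'\bar u_a$ and the currents $J_a:=\sigma_0\partial_t\bar u_a$ are continuous across $S$. So (i) holds on the outer side too, and
\[
 L=\sum_ac_a\Bigl(|\nabla'\bar u_a|^2+\frac{J_a^2}{\alpha\beta}\Bigr)
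\]
is continuous. For (ii) it suffices to show that $\partial_tL$ does not jump.

In normal coordinates, the equation reads $\partial_tJ_a=-\sigma_0\Delta'\bar u_a-J_a\Delta t$, where $\Delta'$ is the Laplacian on the level sets of $t$. Hence, up to curvature terms that are continuous across $S$, the derivative $\partial_tL$ equals
\[
 2\sum_ac_a\Bigl(\frac1{\sigma_0}\nabla'\bar u_a\cdot\nabla'J_a-\frac{\sigma_0}{\alpha\beta}J_a\Delta'\bar u_a\Bigr).
\]
Its jump is $2(\alpha^{-1}-\beta^{-1})\Div_S\bigl(\sum c_aJ_a\nabla'\bar u_a\bigr)$. This vanishes because $\sum c_aJ_a\nabla'\bar u_a=\sigma_0b=0$ on $S$.
\end{proof}

Next we rewrite $Q$ in a form adapted to the two identities in \eqref{eq:mono}. Call a function \emph{piecewise smooth} if its restrictions to $D$ and $\Omega'\setminus\overline D$ are smooth up to the boundary. Let $\calA$ be the algebra of continuous piecewise smooth functions; its elements are Lipschitz. Let $\calE$ be the space of piecewise smooth vector fields $E$ whose tangential part and current $\sigma_0E\cdot\nu$ do not jump across $S$. Thus $\nabla\bar u\in\calE$ for $u\in\calH$, and
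\[
 \calE=P\calA^n,\qquad P:=I+(\beta/\sigma_0-1)\,\nu\otimes\nu .
\]
Let $\Et$ and $\En$ consist of the fields in $\calE$ that are tangential and normal on $S$, respectively. Then $\calE=\Et+\En$. We will use that $E\cdot\nabla\phi\in\calA$ whenever $E\in\Et$ and $\phi\in\calA$.

\begin{corollary}\label{cor:split}
There are an open set $U\supset\overline D$ and finitely many $E_a\in\Et$, $F_a\in\En$ such that
\[
 Q=\sum_aF_a\otimes F_a-\sum_aE_a\otimes E_a\quad\text{in }U,
\]
the $E_a$ span every tangent space of $S$, the field $F_1$ has no zero on $S$, and the weight
\[
 \Xi:=\kappa\sum_a|F_a|^2-\sum_a|E_a|^2
\]
satisfies $\Xi/t\ge c>0$ in $U\setminus S$.
\end{corollary}
\begin{proof}
In a thin collar $|t|<2r$, take $F_1:=Q\nu/\sqrt m$ and $B:=F_1\otimes F_1-Q$. By Proposition~\ref{prop:source}\,(i), $B$ is continuous across $S$, annihilates $\nu$, and is positive definite on $\nu^\perp$. Take for the $E_a$ the columns of $B^{1/2}=(B+\nu\otimes\nu)^{1/2}-\nu\otimes\nu$. The weight of this family is
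\[
 \kappa|F_1|^2-\tr B=L+(\kappa-1)|b|^2/m=L+O(t^2).
\]
By (ii), it satisfies the required bound if $r$ is small.

On the compact set $\{t\le-r/2\}$, take for the $F_a$ and $E_a$ the columns of the square roots of the positive definite matrices $\frac12\bigl((Q^2+\eta^2I)^{1/2}\pm Q\bigr)$. As $\eta\to0$, their weight converges uniformly to $W(Q)$. By (iii), it is negative for small $\eta>0$.

Finally, multiply the two families by smooth cutoffs $\chi_1$ and $\chi_2$, supported in the respective sets, with $\chi_1^2+\chi_2^2=1$ in $U:=\{t<r\}$.
\end{proof}

\section{Regularization and parameter choice}\label{sec:reg}

\subsection{Stability}

The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every open set $V\supset K$ there are $C,\theta>0$ such that
\[
 \norm{\sigma-\sd}_{L^1(\Omega\setminus V)}\le C\norm{\Lambda_\sigma-\Lambda_{\sd}}^\theta
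 \qquad\text{for all }\sigma\in M(\alpha,\beta).
\]
\end{theorem}

The proof occupies this subsection. Suppose that the claim is false. Then there are $\sigma_i\in M(\alpha,\beta)$ whose errors $e_i:=\norm{\sigma_i-\sd}_{L^1(\Omega\setminus V)}$ and data misfits $\eps_i$ satisfy $e_i>i\,\eps_i^{1/i}$. Since the $e_i$ are bounded,
\[
 \eps_i^\theta\le(e_i/i)^{i\theta}=o(e_i^2)\qquad\text{for every }\theta>0 .
\]
We drop the index $i$. \emph{For the rest of this subsection, $\sigma$ stands for $\hat\sigma_i$, and $q=\sigma-\sigma_0$, $T$, $w_E$, $j_E$, $u_f$ refer to the pair $(\hat\sigma_i,\sigma_0)$.} The symbols $O$ and $o$ refer to $i\to\infty$, with elements of $\calA$, $\calE$ and $\calH$ held fixed.

The pointwise bounds enter through two sign conditions:
\[
 qt\ge0,\qquad g:=\frac{(\sigma-\alpha)(\beta-\sigma)}{\sigma}\ge0 .
\]
Since $\sigma_0\in\{\alpha,\beta\}$, we have $g\le C|q|$ and $\sigma_0q/\sigma=\kappa(q+g)$. Together with $\sigma(F+\nabla w_F)=\sigma_0F+j_F$, this gives
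\begin{equation}\label{eq:pol}
 q(F+\nabla w_F)=\kappa(q+g)F+\frac q\sigma\,j_F .
\end{equation}
Using the fields of Corollary~\ref{cor:split}, we measure the error by the number $N\ge0$ with
\[
 N^2:=\int|q||t|+\int g+\sum_a\norm{\nabla w_{E_a}}^2+\sum_a\norm{j_{F_a}}^2 .
\]
For every $r>0$ we have $\norm q_{L^1}\le Cr+N^2/r$, so $0<e_i\le\norm q_{L^1}\le CN$. Therefore
\begin{equation}\label{eq:negl}
 \eps^\theta=o(N^2)\qquad\text{for every }\theta>0 .
\end{equation}

As $\eps\to0$, Proposition~\ref{prop:local} shows that $q\to0$ in $L^1(\Omega'\setminus D)$. For $u=x_1$, the same proposition and \eqref{eq:mono} give
\[
 o(1)=T(\nabla\bar u,\nabla\bar u)\le\int q|\nabla\bar u|^2=-\int_D|q|+o(1).
\]
Hence $q\to0$ in every $L^p(\Omega')$ with $p<\infty$, and $N^2\le C\norm q_{L^1}\to0$. Let $\norm\cdot_*$ denote the norm of $H^1(\Omega')^*$. By Sobolev's inequality,
\begin{equation}\label{eq:g}
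 \norm g=O(N),\qquad \norm g_*\le C\norm g_{L^1}^{1/2+1/n}=o(N).
\end{equation}

The fields $E_a$ and $F_a$ need not be gradients of solutions, so the data do not directly control $T$ on them. Our aim is to show that, up to $o(N^2)$, a sum of terms $T(E,F)$ depends only on the corresponding sum of the tensors $E\otimes F$. We begin with a compactness property.

\begin{lemma}\label{lem:compact}
Along a subsequence, $q/N$ converges in $H^1(\Omega')^*$ to the functional $v\mapsto\int_SHv\,dS$ for some $H\in L^2(S)$. In particular, $\norm q_*=O(N)$.
\end{lemma}
\begin{proof}
In a fixed collar $|t|<r_0$, write $x=y+t\nu(y)$ with $y\in S$, and $dx=\gamma(y,t)\,dt\,dS(y)$. Put $H_i(y):=N^{-1}\int_{-r_0}^{r_0}q\gamma\,dt$. Since $q$ is bounded, $(\int|q|\,dt)^2\le C\int|q||t|\,dt$ on each normal segment. So $H_i$ is bounded in $L^2(S)$, and a subsequence converges weakly to some $H$. The trace map $H^1(\Omega')\to L^2(S)$ is compact, and thus $H_i\,dS\to H\,dS$ in $H^1(\Omega')^*$.

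It remains to estimate $\int qv-N\int_SH_iv\,dS$ uniformly for $\norm v_{H^1}\le1$. Fix $r<r_0$. Because $|v(x)-v(y)|\le|t|^{1/2}\norm{\partial_tv(y,\cdot)}_{L^2(-r_0,r_0)}$, the Cauchy--Schwarz inequality gives
\[
 \Bigl|\int_{|t|<r}q\,\bigl(v(x)-v(y)\bigr)\,dx\Bigr|\le Cr^{1/2}N .
\]
Both $v$ and its trace on $S$ are bounded in $L^p$ for $p=2(n-1)/(n-2)$, whose conjugate exponent satisfies $p'<2$. The contributions from $|t|\ge r$ are therefore at most
\[
 C\norm q_{L^{p'}(|t|\ge r)}\le C(N^2/r)^{1/p'}=o(N).
\]
Divide by $N$, let $i\to\infty$, and then let $r\to0$.
\end{proof}

We pass to this subsequence. The bounds built into $N$ now extend to all tangential and normal fields.

\begin{lemma}\label{lem:fields}
For $E\in\Et$ and $F\in\En$,
\[
 \norm{\nabla w_E}+\norm{j_F}=O(N),\qquad \norm{w_E}+\norm{w_F}\le C\norm q_*+o(N).
\]
\end{lemma}
\begin{proof}
Let $\norm f=1$. The solution $u_f$ of the transmission problem is bounded in $H^2$ on each side of $S$ \cite[Ch.~4]{McL00}. By the transmission conditions, $P^{-1}\nabla u_f$ is bounded in $H^1(\Omega')^n$. The fields $PE$ and $\kappa PF$ equal $E$ and $\sigma_0F/\alpha$ on $S$, so they belong to $\calA^n$. Thus $E\cdot\nabla u_f$ and $\kappa F\cdot\nabla u_f$ are bounded in $H^1(\Omega')$. Also $\norm{q\nabla u_f}\le C\norm q_{L^n}=o(1)$. From \eqref{eq:dual}, \eqref{eq:pol} and \eqref{eq:g} we obtain
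\begin{equation}\label{eq:L2}
 \norm{w_E}\le C\norm q_*+o(1)\norm{\nabla w_E},\qquad
 \norm{w_F}\le C\norm q_*+o(N)+o(1)\norm{j_F}.
\end{equation}
It therefore suffices to prove the first assertion.

If a field in $\calE$ vanishes on $S$, its seminorm $|\cdot|_q$ is $O(N)$, and \eqref{eq:bounds} applies. Modulo such fields, $\Et$ is spanned by the $\phi E_a$ and $\En$ by the $\phi F_1$ with $\phi\in\calA$. For $v:=w_{\phi E_a}$ we have
\[
 \int\sigma|\nabla v|^2=-\int q\phi E_a\cdot\nabla v
 =\int\sigma\nabla w_{E_a}\cdot\nabla(\phi v)+\int q\,(E_a\cdot\nabla\phi)\,v
 \le C(N+\norm q_*)\norm{\nabla v},
\]
because $E_a\cdot\nabla\phi\in\calA$. So $\norm{\nabla v}=O(N)$.

Next, $j_F/\sigma$ is the element of least $L^2(\sigma\,dx)$ norm in $qF/\sigma+\nabla H^1_0(\Omega')$. Hence
\[
 \norm{j_{\phi F_1}}\le C\norm{q\phi F_1/\sigma+\nabla(\phi w_{F_1})}
 =C\norm{\phi j_{F_1}/\sigma+w_{F_1}\nabla\phi}=O(N),
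\]
where we used \eqref{eq:L2} for $F_1$.
\end{proof}

The function $H$ describes the net displacement of the interface. The data force it to vanish.

\begin{lemma}\label{lem:H}
We have $H=0$. Consequently, $\norm q_*=o(N)$ and $\norm{w_E}=o(N)$ for all $E\in\calE$.
\end{lemma}
\begin{proof}
Let $u\in\calH$ and split $\nabla\bar u=E+F$ with $E\in\Et$ and $F\in\En$. By \eqref{eq:pol}, Lemma~\ref{lem:fields}, $\int g\le N^2$ and $\norm q=o(1)$,
\[
 T(\nabla\bar u,\nabla\bar u)=\int q\,(E+\kappa F)\cdot\nabla\bar u+o(N).
\]
The left-hand side is $o(N^2)$ by Proposition~\ref{prop:local} and \eqref{eq:negl}. The function $(E+\kappa F)\cdot\nabla\bar u$ belongs to $\calA$. Dividing by $N$ and using Lemma~\ref{lem:compact}, we find
\[
 \int_SH\bigl(|\nabla'u|^2+k|\partial_\nu u|^2\bigr)\,dS=0 .
\]
Let $y\in S$ be a Lebesgue point of $H$, and take $u(x)=|x-y-s\nu(y)|^{2-n}$ with small $s>0$. The expression in parentheses is comparable to $(s+|x-y|)^{2-2n}$ on $S$. After normalization it is a probability density bounded by $Cs^{n-1}(s+|x-y|)^{2-2n}$. As $2n-2>\dim S$, letting $s\to0$ gives $H(y)=0$. The remaining claims follow from Lemmas~\ref{lem:compact} and~\ref{lem:fields}.
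\end{proof}

\begin{lemma}\label{lem:comm}
For $E,F\in\calE$ and $\phi\in\calA$,
\begin{equation}\label{eq:comm}
 T(\phi E,F)-T(E,\phi F)=o(N^2).
\end{equation}
Consequently, if finitely many $X_a,Y_a\in\calE$ satisfy $\sum X_a\otimes Y_a=0$, then $\sum T(X_a,Y_a)=o(N^2)$.
\end{lemma}
\begin{proof}
Since $T$ is symmetric and $j_E$, $j_F$ are divergence-free, the left-hand side of \eqref{eq:comm} equals
\[
 \int\phi\,(qE\cdot\nabla w_F-qF\cdot\nabla w_E)
 =\int\phi\,(j_E\cdot\nabla w_F-j_F\cdot\nabla w_E)
 =\int(w_Ej_F-w_Fj_E)\cdot\nabla\phi .
\]
It is enough to show that $\int w_Fj_E\cdot\nabla\phi=o(N^2)$ for all $E,F\in\calE$. For $E\in\En$ this follows from $\norm{j_E}=O(N)$ and $\norm{w_F}=o(N)$. For $E\in\Et$, the part $\sigma\nabla w_E$ of $j_E$ is handled in the same way. We are left with proving
\begin{equation}\label{eq:key}
 \int q\psi w_F=o(N^2),\qquad \psi:=E\cdot\nabla\phi\in\calA .
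\end{equation}
By Lemma~\ref{lem:H}, $\int q\psi v=o(N^2)$ whenever $v\in H^1_0(\Omega')$ and $\norm{\nabla v}=O(N)$. This settles the case $F\in\Et$.

Now let $F\in\En$. Put $F_0:=\alpha\beta\nu/\sigma_0\in\En$ and $w_0:=w_{F_0}$. Write $F=\phi_0F_0+F'$ with $\phi_0\in\calA$ and $F'=0$ on $S$. Then
\[
 \nabla(w_F-\phi_0w_0)=\frac{j_F-\phi_0j_{F_0}-qF'}{\sigma}-w_0\nabla\phi_0
\]
is $O(N)$ in $L^2$, so we may replace $w_F$ by $\phi_0w_0$ in \eqref{eq:key}. Furthermore, $\nabla w_0=j_{F_0}/\sigma-(q+g)\nu$. Since $|\nu|=1$ near $S$, the function
\[
 q+\nu\cdot\nabla w_0=\nu\cdot j_{F_0}/\sigma-g|\nu|^2+q(1-|\nu|^2)
\]
is $O(N)$ in $L^2$. Integrating by parts, we conclude that
\[
 \int q\psi\phi_0w_0=-\int\psi\phi_0w_0\,\nu\cdot\nabla w_0+O(N\norm{w_0})
 =\frac12\int w_0^2\Div(\psi\phi_0\nu)+o(N^2)=o(N^2).
\]
This proves \eqref{eq:comm}.

For the last claim, write $X_a=\sum_p\phi_{ap}P_p$, where $P_1,\dots,P_n\in\calE$ are the columns of $P$ and $\phi_{ap}\in\calA$. As $P$ is invertible, $\sum_a\phi_{ap}Y_a=0$ for each $p$. By \eqref{eq:comm},
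\[
 \sum_aT(X_a,Y_a)=\sum_pT\Bigl(P_p,\sum_a\phi_{ap}Y_a\Bigr)+o(N^2)=o(N^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\chi\in C_c^\infty(U)$ with $\chi=1$ near $\overline D$. By \eqref{eq:bounds}, Proposition~\ref{prop:local} and \eqref{eq:negl}, we have $T(\chi E,E)=T(E,E)+o(N^2)$ for every $E\in\calE$. Multiply the tensor identity of Corollary~\ref{cor:split} by $\chi$ and apply Lemma~\ref{lem:comm}. Using Proposition~\ref{prop:local} and \eqref{eq:negl} once more, we get
\[
 \sum_aT(F_a,F_a)-\sum_aT(E_a,E_a)=\sum_ac_aT(\nabla\bar u_a,\nabla\bar u_a)+o(N^2)=o(N^2).
\]
We evaluate the left-hand side by \eqref{eq:mono}, using the first identity for the $E_a$ and the second for the $F_a$. It equals
\[
 \int q\,\Xi+\int\kappa g\sum_a|F_a|^2+\sum_a\int\frac{|j_{F_a}|^2}\sigma+\sum_a\int\sigma|\nabla w_{E_a}|^2 .
\]
In $U$ we have $q\,\Xi\ge c|q||t|$, and $\int_{\Omega'\setminus U}|q|=o(N^2)$. Also $g\le C(g|F_1|^2+|q||t|)$ pointwise, since $F_1$ has no zero on $S$ and $g\le C|q|$. The last display is therefore at least $cN^2-o(N^2)$. As $N>0$, this is a contradiction.
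\end{proof}

\subsection{Parameter choice and convergence rates}

The bounds need not be known in advance. For $\rho\ge1$, let either $M_\rho:=M(\rho^{-1},\rho)$, as proposed in \cite{CK18}, or $M_\rho:=M(1,\rho)$, which corresponds to a known background. Define the distance function
\[
 d(\rho):=\inf_{\sigma\in M_\rho}\norm{\Lambda_\sigma-\Lambda^\delta}.
\]
Since we do not know that the infimum is attained, we allow approximate minimizers. For fixed $\tau>1$, the discrepancy principle selects $\rho$ and $\sigma^\delta_\rho\in M_\rho$ such that
\begin{equation}\label{eq:disc}
 \delta<d(\rho)\le\norm{\Lambda_{\sigma_\rho^\delta}-\Lambda^\delta}\le\tau\delta .
\end{equation}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold with $M(\alpha,\beta)=M_{\rho^\dagger}$, and let $V\supset K$ be open. There are $C,\theta>0$ with the following property. For all small $\delta>0$ and all data with $\norm{\Lambda^\delta-\Lambda_{\sd}}\le\delta$, a pair satisfying \eqref{eq:disc} exists, and every such pair satisfies
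\[
 0<\rho^\dagger-\rho\le C\delta^\theta,\qquad \norm{\sigma_\rho^\delta-\sd}_{L^1(\Omega\setminus V)}\le C\delta^\theta .
\]
Moreover, the set $D^\delta:=\{\sigma^\delta_\rho>(1+\rho)/2\}$ satisfies $|(D^\delta\triangle D)\setminus V|\le C\delta^\theta$.
\end{theorem}
\begin{proof}
After shrinking $V$ we may assume that it misses $\overline D$. The function $d$ is non-increasing. It is also continuous: for $\rho<\rho'$, truncation maps $M_{\rho'}$ into $M_\rho$ with an $L^\infty$ error of at most $\rho'-\rho$, and $\sigma\mapsto\Lambda_\sigma$ is Lipschitz in the $L^\infty$ norm on each $M_{\rho'}$.

We have $d(\rho^\dagger)\le\delta$. Since $M_1=\{1\}$ and $\Lambda_1\ne\Lambda_{\sd}$ by Theorem~\ref{thm:main}, we also have $d(1)>\tau\delta$ for small $\delta$. Hence $\delta<d(\rho)<\tau\delta$ for some $\rho$, and \eqref{eq:disc} can be satisfied.

For any pair satisfying \eqref{eq:disc}, the inequality $d(\rho)>d(\rho^\dagger)$ forces $\rho<\rho^\dagger$. Thus $\sigma_\rho^\delta\in M(\alpha,\beta)$, and Theorem~\ref{thm:main} applies with a misfit of at most $(1+\tau)\delta$. The bound on the radius follows from $|D|(\rho^\dagger-\rho)\le\norm{\sigma_\rho^\delta-\sd}_{L^1(D)}$. Finally, the threshold $(1+\rho)/2$ stays away from $\alpha$ and $\beta$ as $\delta\to0$, so the last claim follows from Chebyshev's inequality.
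\end{proof}

As in the linear theory of \cite{CK18}, the discrepancy principle approaches the exact radius from below. The next section shows that this matters for the rate.

\section{A radial counterexample}\label{sec:example}

The construction in Section~\ref{sec:source} is not symmetric in the two phases. If $Q\in\calV$ and $\calB Q=0$, Rellich's identity gives
\[
 (n-2)\int_D\tr Q=-(1+k)\int_Sm\;x\cdot\nu\,dS .
\]
For a resistive inclusion ($k<1$), our argument would require $\tr Q>0$ in $D$ together with $m>0$ on $S$. This is impossible if $D$ is star-shaped. For a ball, we show that the estimate itself fails.

\begin{theorem}\label{thm:log}
Let $D$ be the unit ball in $\R^n$, $n\ge3$, let $\Omega$ be a larger concentric ball, and let $\Gamma=\partial\Omega$. Let $\sd=\sigma_-$ in $D$ and $\sd=\sigma_+$ outside, with distinct constants $\sigma_\pm>0$. For every small $\delta>0$ there is a radial scalar conductivity $\sigma_\delta$ such that
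\[
 \norm{\Lambda_{\sigma_\delta}-\Lambda_{\sd}}\le\delta,\qquad
 \norm{\sigma_\delta-\sd}_{L^1(\Omega)}\ge c\,|\log\delta|^{-7},
\]
and
\begin{enumerate}[label=(\roman*)]
\item $\sigma_-\le\sigma_\delta\le\sigma_+$ if $\sigma_-<\sigma_+$;
\item $\sigma_+\le\sigma_\delta\le\sigma_-+C|\log\delta|^{-7}$ if $\sigma_->\sigma_+$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $y:=\log|x|$. For a radial conductivity $\sigma$, let $f(y)$ be the radial factor of the regular solution belonging to a spherical harmonic of degree $l\ge1$, and set $\zeta:=\sigma f'/(lf)$. Then $le^{-y}\zeta(y)$ is the corresponding Dirichlet-to-Neumann eigenvalue of the ball of radius $e^y$. By Dirichlet's principle, $\inf\sigma\le\zeta\le\sup\sigma$. Separation of variables gives
\begin{equation}\label{eq:ric}
 \zeta'=\Phi_l(\sigma,\zeta):=l(\sigma-\zeta^2/\sigma)+(n-2)(\sigma-\zeta).
\end{equation}
Positive solutions of \eqref{eq:ric} approach each other as $y$ increases, since
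\begin{equation}\label{eq:contr}
 (\zeta-\tilde\zeta)'=-\bigl(n-2+l(\zeta+\tilde\zeta)/\sigma\bigr)(\zeta-\tilde\zeta).
\end{equation}
The function $\zeta^\dagger$ belonging to $\sd$ equals $\sigma_-$ for $y\le0$.

\emph{Step 1: a transition layer.} Fix $\gamma$ strictly between $\sigma_-$ and $\sigma_+$, and put
\[
 p:=\frac{\gamma-\sigma_-^2/\gamma}{\sigma_+-\sigma_-^2/\sigma_+}\in(0,1).
\]
With this choice, the terms containing $l$ cancel in
\[
 p\,\Phi_l(\sigma_+,\sigma_-)-\Phi_l(\gamma,\sigma_-)
 =\frac{(n-2)\,\sigma_-(\gamma-\sigma_-)(\sigma_+-\gamma)}{\gamma(\sigma_++\sigma_-)}=:c_0 .
\]
Note that $c_0>0$ for both signs of the contrast. For small $s>0$ let $y_0:=(p-1)s$, and set $\sigma=\gamma$ on $(y_0,ps)$ and $\sigma=\sigma_+$ for $y>ps$. This already ensures $\norm{\sigma-\sd}_{L^1}\ge cs$.

Solve \eqref{eq:ric} backward through the layer, starting from $\zeta^\dagger(ps)$, and call the value at $y_0$ so obtained $\zeta^*(l)$. For complex $l$ with $s(1+|l|)$ small, $\zeta^*$ is holomorphic, and Taylor expansion of the two flows gives
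\[
 \zeta^*(l)=\sigma_*+O\bigl(s^2(1+|l|)^2\bigr),\qquad \sigma_*:=\sigma_-+c_0s .
\]
In terms of $\lambda:=2l+n-1$, the function $R^*(\lambda):=(\sigma_*-\zeta^*)/(\sigma_*+\zeta^*)$ is thus holomorphic for $|\lambda|\le c/s$, real for real $\lambda$, and bounded by $Cs^2(1+|\lambda|)^2$.

\emph{Step 2: approximation by a Laplace transform.} Let $J:=\lfloor s^{-1/7}\rfloor$ and $z:=\lambda/(\lambda+J)$. If $|z|\le1-1/J$, then $|\lambda|\le J^2$. By Cauchy's estimates, $R^*=\sum_ir_iz^i$ with $|r_i|\le Cs^2J^4(1-1/J)^{-i}$. Define
\[
 \hat a(\lambda):=\sum_{0\le i<J}r_i(z^i-z^J).
\]
For $0\le\lambda\le J$ we have $0\le z\le1/2$, and hence
\begin{equation}\label{eq:approx}
 |\hat a(\lambda)-R^*(\lambda)|\le Ce^{-cJ}.
\end{equation}
Each $z^i-1$ is the Laplace transform of a real function of $L^1(0,\infty)$ norm at most $Ci$. To see this, rescale $\lambda$ so that $z=\lambda/(\lambda+1)$, which does not change that norm. On the imaginary axis, $z^i-1$ and its derivative are then bounded by $i/|1+\lambda|$, and the bound follows from Plancherel's theorem and the Cauchy--Schwarz inequality. So $\hat a$ is the Laplace transform of a real function $a$ with
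\[
 \norm a_{L^1}\le Cs^2J^6\le Cs^{8/7}.
\]

\emph{Step 3: the interior conductivity.} From now on $x:=y_0-y\ge0$ denotes depth. For $h\in L^1(0,\infty)$ set
\[
 \sigma(y_0-x):=\sigma_*\exp\Bigl(-2\int_0^xe^{-\xi}h(\xi)\,d\xi\Bigr).
\]
The substitution $(\sigma-\zeta)/(\sigma+\zeta)=e^{-x}Y(x)$ turns \eqref{eq:ric} into
\begin{equation}\label{eq:Y}
 -Y'+\lambda Y=h-\bigl(e^{-2x}h+(n-2)e^{-x}\bigr)Y^2 .
\end{equation}
Extend functions on $(0,\infty)$ by zero. For bounded continuous $A:[0,\infty)\to L^1(0,\infty)$, consider the equation
\[
 A(x)=h(x+\cdot)-\int_x^\infty\bigl(e^{-2\xi}h(\xi)+(n-2)e^{-\xi}\bigr)\,\bigl(A(\xi)*A(\xi)\bigr)(\cdot-\xi+x)\,d\xi .
\]
The integral is a sum of bounded multilinear expressions, each quadratic in $A$. By the implicit function theorem, there is a small solution $A$ depending smoothly on small $h$, and $A(0)=h+O(\norm h_{L^1}^2)$. By the inverse function theorem, we can choose $h$ with $A(0)=a$ and $\norm h_{L^1}\le Cs^{8/7}$.

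The Laplace transform $Y(x)$ of $A(x)$ at $\lambda$ solves \eqref{eq:Y}, and $|Y|\le1/2$ for small $s$. It therefore defines a bounded positive solution of \eqref{eq:ric} on $(-\infty,y_0]$. By \eqref{eq:contr}, this solution coincides with $\zeta$. Consequently,
\begin{equation}\label{eq:match}
 \frac{\sigma_*-\zeta(y_0)}{\sigma_*+\zeta(y_0)}=\hat a(2l+n-1)\qquad\text{for all }l\ge1 .
\end{equation}
For $y<y_0$ we also have $\sigma=\sigma_*+O(s^{8/7})\in[\sigma_-,\sigma_-+2c_0s]$.

\emph{Step 4: the data.} If $2l+n-1\le J$, then \eqref{eq:approx} and \eqref{eq:match} give $|\zeta(y_0)-\zeta^*(l)|\le Ce^{-cJ}$. By \eqref{eq:contr}, the same bound holds for $|\zeta-\zeta^\dagger|$ at $\partial\Omega$. If $2l+n-1>J$, then \eqref{eq:contr} on $y>ps$ bounds this difference by $Ce^{-cl}$. Hence $\norm{\Lambda_\sigma-\Lambda_{\sd}}\le C\exp(-cs^{-1/7})$. The theorem follows by taking $s$ to be a small multiple of $|\log\delta|^{-7}$.
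\end{proof}

In case (i), $\sigma_\delta$ is a quasi-solution with zero residual for the data $\Lambda^\delta=\Lambda_{\sigma_\delta}$ and the exact bounds, yet its error is logarithmic. In case (ii), Theorem~\ref{thm:main} applies with the exact bounds, but it fails with every larger upper bound.

\section{Conclusion}

In dimension three and higher, pointwise bounds alone regularize the recovery of analytic inclusions of maximal conductivity, and the discrepancy principle gives a H\"older rate. This holds for local data and regardless of other inhomogeneities separated from the inclusion. It establishes, for a nonlinear and exponentially ill-posed problem, the good localization of strong inclusions that was observed numerically for a linear problem in \cite{CK18}. Two-valuedness and analyticity do not by themselves give this rate, since it fails for a resistive ball.

Several questions remain. The proof of Theorem~\ref{thm:main} is indirect and gives no explicit values for $C$ and $\theta$, which depend on $\sd$ and on the geometry. We do not know whether some non-spherical resistive inclusions admit a H\"older rate, and we have not tried to optimize the exponent in Theorem~\ref{thm:log}. Finally, the minimization behind \eqref{eq:disc} is not convex, and its numerical solution calls for a separate study.

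\end{document}
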